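# Buy-at-Bulk Network Design without Distance Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

In buy-at-bulk network design, demands in an undirected graph must be routed over cables sold at a volume discount, with the same cable types available on every edge. Awerbuch and Azar gave a randomized $O(\log^2 n)$ approximation for this problem, using Bartal's embedding of metrics into random trees. We give a short proof of their result that includes the embedding.

Order the nodes at random and draw one number $\theta\in[0,1/2]$. Walk from the first node towards each node $v$, always stepping to the first node that cuts the remaining distance to at most a $\theta$ fraction. These walks form the tree, and its stretch is bounded by counting pairs of record minima in a random permutation. No distance scales or partitions are needed. The proof also covers the selective problem with unit supplies and the online problem against an oblivious adversary. With a separate $\theta$ for each node, the ratio becomes $O(\log n)$.

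## 1 Introduction

### 1.1 The basic problem

A carrier has to provide given amounts of bandwidth between pairs of towns. It can lay several kinds of cable, and thick cable costs less per unit of bandwidth than thin cable. It may therefore pay to send traffic on a detour in order to share a cable. The carrier wants the cheapest network in which each demand travels along a single path.

Following Awerbuch and Azar [1], we treat three versions.

- *Single-sink network design*, introduced in [15]: all demands end at one node. This includes the Steiner tree problem.
- *Multi-sink network design*: demands join arbitrary pairs. This includes the Steiner forest problem.
- *Selective network design*: each source supplies one unit, and we choose $k$ sources to connect to one sink. This includes the rooted $k$-MST problem.

The first two also have *online* versions. The graph is known in advance, demands arrive one at a time, and neither a route nor a purchase can be revoked.

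### 1.2 The results in this paper

We reprove the result of [1]. Write $H_n=1+\frac12+\dots+\frac1n$.

**Main Theorem.** *For connected undirected $n$-node graphs with positive lengths, and any list of cable types common to all edges, each of the three problems has a randomized polynomial-time algorithm whose expected cost is at most $36H_n^2$ times the optimum. The online single-sink and multi-sink problems have a randomized $144H_n^2$-competitive algorithm against an oblivious adversary.*

In [1] the name "main theorem" is attached to the step that transfers a solution to a random tree. That step is Theorem 3.2 below, proved for every distribution on trees. The difficulty lies in constructing the distribution, which [1] imports from [3]. Our contribution is the construction and proof of Theorem 3.1. No proof below relies on a cited result.

Theorem 3.5, which the Main Theorem does not need, improves all the ratios to $O(\log n)$. This matches the known bound obtained from [8].

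### 1.3 Comparison with existing solutions

The simplest earlier proof that we know combines the reduction of [1] with the embedding of Fakcharoenphol, Rao and Talwar [8]; see [16, Sections 8.5–8.6]. It normalizes the metric, sets up a geometric sequence of radii, and partitions the nodes at every radius. It turns the nested clusters into a tree, analyzes which center settles and which cuts a given pair at each level, and sums over centers and levels. Finally it converts the tree of clusters into a tree that can be laid in the graph.

Kyng, Probst Gutenberg and Rieder [14] prove the embedding differently, again with a partition at each scale, using exponential shifts and ball growing. Recent work on spanning trees [10] and nonuniform prices [9] gives stronger theorems by much longer arguments.

We replace the global sequence of radii by a relative rule: the radius of a step is $\theta$ times the distance that remains to the target. This removes the normalization, the levels, the partitions and the sum over levels. The cost of separating two walks is proportional to the remaining distance, and the probability of separating them at a given step is at most inversely proportional to it. The two cancel, and only a count of pairs of records is left. That count is $O(\log^2 n)$, the ratio claimed in [1]. We have not found this construction in the literature.

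Several ingredients are borrowed.

- Combining a random order with a random radius, and charging a separation to the earlier center, are ideas of Calinescu, Karloff and Rabani [6] and of [8].
- Our records are Cohen's least-element lists [7]. They are used to compute the tree of [8] in [13, 5, 4], and the last two papers represent that tree by prefixes of sequences.
- Tree edges whose lengths are true distances between centers appear in [14].
- Walks that repeatedly shrink the distance to a target are familiar in nearest-neighbor search [12, 11].
- The reduction to trees, the cable rule and the dynamic program are those of [1]. The online rule is a standard doubling argument in the spirit of [1, 2].

## 2 Definitions and notations

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and positive edge lengths, and let $d$ be its shortest-path metric. As in [1], we take $G$ to be complete with lengths $d$, since a cable between two nodes can be laid along a shortest path. All input numbers are rational.

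A cable of type $i$ has capacity $b_i>0$ and price $c_i>0$ per unit length. (A type of capacity zero is useless, and any other free type makes the problem trivial.) Let $C(y)$ be the least total price of a multiset of cables with total capacity at least $y$.

A solution assigns a path to each demand. The *load* $f_e$ of an edge $e$ is the total demand whose path uses $e$, and the cables on $e$ must cover this load. Thus the optimal cost is

$$\mathrm{OPT}=\min\sum_{e=uv} d(u,v)\,C(f_e),$$

where the minimum is over all choices of paths. In the selective problem it is also over the choice of the $k$ sources.

For a tree $T$, we write $l(a)$ for the length of an edge $a$ and $d_T$ for the path metric.

## 3 The algorithms and their analysis

The algorithms first choose routes and then choose cables. For the cables we use the best single type, at price $\hat C(y)=\min_i c_i\lceil y/b_i\rceil$.

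**Observation 3.1** $\hat C(y)\le 2C(y)$.

*Proof.* Let $y>0$ and take an optimal multiset. If one of its cables has capacity at least $y$, that cable suffices. Otherwise let $i$ be the type in it with least $c_i/b_i$. Then $c_i\lceil y/b_i\rceil\le 2yc_i/b_i\le 2C(y)$. ∎

**Observation 3.2** *If $y\le\sum_j y_j$, then $C(y)\le\sum_j C(y_j)$.*

*Proof.* Multisets covering the loads $y_j$ together cover $y$. ∎

We now turn to the routes.

**Definition 3.1** *A random tree $T$ whose nodes include $V$ has **stretch** $\alpha$ if, for all $u,v\in V$, we always have $d_T(u,v)\ge d(u,v)$, and $\mathbb E\,d_T(u,v)\le\alpha\,d(u,v)$.*

**Definition 3.2** *Choose a uniformly random order $x_1,\dots,x_n$ of $V$ and, independently, a uniform $\theta\in[0,1/2]$. The **walk** $W_v$ starts at $x_1$. From a node $h\ne v$ it steps to the first node $x$ in the order such that*

$$d(v,x)\le\theta\,d(v,h).$$

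Such a node exists, since $v$ qualifies. Each step at least halves the distance to $v$, so the walk repeats no node and ends at $v$.

**Definition 3.3** *The **walk tree** is obtained by merging the common prefixes of the walks. Its nodes are the nonempty prefixes, and $(x_1,\dots,h)$ is joined to $(x_1,\dots,h,x)$ by an edge of length $d(h,x)$. We identify $v\in V$ with the whole walk $W_v$.*

The tree has at most $n^2$ nodes and is built in polynomial time. The real number $\theta$ causes no difficulty: it is only compared with the at most $n^3$ ratios $d(v,x)/d(v,h)$, so it suffices to sample the gap between these ratios in which it falls.

**Theorem 3.1** *The walk tree has stretch $18H_n^2$.*

*Proof.* Fix $u\ne v$ and put $\delta=d(u,v)$. Mapping each prefix to its last node turns the tree path from $u$ to $v$ into a walk in $G$ of the same length. Hence $d_T(u,v)\ge\delta$.

*Where the walks part.* Since distances to the target halve, the part of a walk $W_w$ after a node $h$ has length at most $\frac32d(w,h)(1+\frac12+\cdots)=3d(w,h)$. Let $h$ be the last node of the longest common prefix of $W_u$ and $W_v$. For either choice of $w\in\{u,v\}$,

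$$d_T(u,v)\le 3d(u,h)+3d(v,h)\le 3\delta+6d(w,h).$$

If $h\in\{u,v\}$, this gives $d_T(u,v)\le3\delta$. Otherwise the two walks step from $h$ to different nodes. Let $x$ be the earlier of these in the order, say the one on $W_u$. Then $x$ passed the test for $u$ and failed it for $v$, so

$$d(u,x)\le\theta d(u,h)\le\theta d(v,h)+\tfrac12\delta<d(v,x)+\tfrac12\delta\le d(u,x)+\tfrac32\delta .$$

Call a step $h\to x$ of $W_w$ *tight* if

$$d(w,x)\le\theta\,d(w,h)<d(w,x)+\tfrac32\delta, \tag{1}$$

and let $X_w$ be the sum of $d(w,h)$ over the tight steps $h\to x$ of $W_w$. We have shown that in every case

$$d_T(u,v)\le 3\delta+6(X_u+X_v). \tag{2}$$

*Counting records.* Call a node a *record* of $w$ if it is strictly closer to $w$ than all earlier nodes. Records depend on the order but not on $\theta$. Every node of $W_w$ is a record, being the first node of some ball around $w$. So every step of $W_w$ goes from a record to a closer, and hence later, record.

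Fix the order and two records $h,x$ of $w$, with $h$ earlier. Condition (1) confines $\theta$ to an interval of length $3\delta/(2d(w,h))$, so it has probability at most $3\delta/d(w,h)$. Each pair of records therefore contributes at most $3\delta$ to the expectation of $X_w$.

Now let the order be random, and let $i<j$. The node $x_j$ is a record with probability at most $1/j$. Given this event, the first $j-1$ nodes are still in uniformly random order, so $x_i$ is a record with probability at most $1/i$. Thus

$$\mathbb E X_w\le 3\delta\sum_{i<j}\frac1{ij}\le\tfrac32\delta\,(H_n^2-1).$$

By (2), $\mathbb E\,d_T(u,v)\le 3\delta+18\delta(H_n^2-1)\le 18H_n^2\,\delta$. ∎

Next comes the transfer theorem of [1].

**Theorem 3.2** *Let $T$ be any random tree of stretch $\alpha$. Route each demand along its path in $T$, and let $g_a$ be the load of the tree edge $a$. Then*

$$\mathbb E\sum_a l(a)\,C(g_a)\le\alpha\cdot\mathrm{OPT}.$$

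*For the selective problem, this holds with the sources chosen by an optimal solution in $G$.*

*Proof.* Let $f$ be the loads of an optimal solution in $G$. Deleting $a$ from $T$ splits $V$ into two sides. Let $E_a$ be the set of edges of $G$ between them. A demand that uses $a$ has its ends on different sides, so its optimal path meets $E_a$. Hence $g_a\le\sum_{e\in E_a}f_e$, and Observation 3.2 gives

$$\sum_a l(a)C(g_a)\le\sum_a l(a)\sum_{e\in E_a}C(f_e)=\sum_{e=uv}d_T(u,v)\,C(f_e).$$

Take expectations. ∎

From now on $T$ is the walk tree and $\alpha=18H_n^2$.

**Theorem 3.3** *Multi-sink network design, and hence single-sink network design, has a randomized polynomial-time $2\alpha$-approximation.*

*Proof.* Route the demands in $T$ and buy cables of price $\hat C(g_a)$ on each edge $a$. By Observation 3.1 and Theorem 3.2, the expected cost is at most $2\alpha\cdot\mathrm{OPT}$.

Map each prefix to its last node. Every tree edge, with its cables, goes to an edge of $G$ of the same length. Every route goes to a walk with the correct ends, and erasing its loops only lowers loads. This gives a feasible solution in $G$ of the same cost. ∎

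**Theorem 3.4** *Selective network design with unit supplies has a randomized polynomial-time $2\alpha$-approximation.*

*Proof.* It suffices to find $k$ sources that minimize $\sum_a l(a)\hat C(g_a)$. They cost no more in $T$ than the sources of the optimum in $G$, so the preceding proof applies.

Root $T$ at the sink $s$. For $0\le j\le k$, let $A_t(j)$ be the least cost of bringing to $t$ the supply of exactly $j$ sources in the subtree of $t$. We compute these tables from the leaves upward. Start with $A_t(0)=0$, with $A_t(1)=0$ if $t$ is a source, and with all other entries infinite. Then, for each child $t'$ in turn, joined to $t$ by an edge $a$, replace the table by

$$A_t^{\rm new}(j)=\min_{0\le i\le j}\bigl\{A_t(j-i)+A_{t'}(i)+l(a)\hat C(i)\bigr\}.$$

This is correct because choosing $i$ sources in the subtree of $t'$ puts load $i$ on $a$. The minimum is $A_s(k)$, and tracing back the choices yields the sources. ∎

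The next theorem is an optional refinement.

**Theorem 3.5** *In Definition 3.2, let every step out of $h$ use a number $\theta_h$ in place of $\theta$. Choose the numbers $\theta_h$ ($h\in V$) uniformly from $(1/4,1/2]$, independently of each other and of the order. Then the walk tree has stretch $144H_n$, so Theorems 3.3, 3.4 and 4.1 also hold with $\alpha=144H_n$.*

*Proof.* Domination and (2) hold as before, with $\theta_h$ in (1). Fix the order and a node $w$, and let $L$ be the number of its records other than $w$ itself. For $h\ne w$ put $I_h=(d(w,h)/4,\ d(w,h)/2]$, and let $N_h$ count the records whose distance from $w$ lies in $I_h$.

The walk moves forward in the order, so whether it visits $h$ does not depend on $\theta_h$. Given a visit, $\theta_h d(w,h)$ is uniform in $I_h$. The values that make the step tight are covered by $N_h+1$ intervals of length $\frac32\delta$: one starting at each record distance in $I_h$, and one starting at the left end of $I_h$. The step is therefore tight with probability at most $6\delta(N_h+1)/d(w,h)$.

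The nodes of $W_w$ are records, and their intervals $I_h$ are disjoint because distances halve. Hence, for the fixed order,

$$\mathbb E X_w\le 6\delta\ \mathbb E\sum_{h\in W_w,\ h\ne w}(N_h+1)\le 12\delta L .$$

Over the random order, $\mathbb E L\le H_n-1$. Now (2) gives $\mathbb E\,d_T(u,v)\le3\delta+144\delta(H_n-1)\le144H_n\,\delta$. ∎

## 4 Online algorithms for single-sink and multi-sink problems

The walk tree does not depend on the demands, so only the purchase of cables has to be made online.

**Theorem 4.1** *Online multi-sink network design, and hence online single-sink network design, has a randomized $8\alpha$-competitive algorithm against an oblivious adversary.*

*Proof.* Build $T$ at the start and route each arriving demand in $T$. Whenever the load $y$ of a tree edge exceeds its installed capacity, set a budget $B=2\hat C(y)$. Buy $\lfloor B/c_i\rfloor$ cables of the type $i$ that maximizes $b_i\lfloor B/c_i\rfloor$.

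This purchase covers every load $z$ with $\hat C(z)\le B$, since $c_j\lceil z/b_j\rceil\le B$ implies $z\le b_j\lfloor B/c_j\rfloor$. In particular it covers $y$, and the next budget on this edge, if there is one, exceeds $2B$. The total price on an edge $a$ with final load $g_a$ is thus at most twice its last budget, and so at most $4\hat C(g_a)\le 8C(g_a)$.

Carry each route and purchase to $G$ when it is made, as in Theorem 3.3. The demands are independent of $T$, so Theorem 3.2 bounds the expected cost by $8\alpha\cdot\mathrm{OPT}$. ∎

Theorems 3.3, 3.4 and 4.1, with $\alpha=18H_n^2$, prove the Main Theorem.
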